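# The Worst-Case Peaking Exponent in Finite-Time Stabilization of Switched Linear MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the overshoot that is unavoidable when a continuous-time switched linear system with measured mode is brought to the origin in a short time $T$ under arbitrary switching. Controllers are causal, and on bounded time intervals their inputs are bounded uniformly over switching signals. If the modes admit a common dilation, as Labbadi, Polyakov and Efimov assume, the optimal overshoot of a finite-time stabilizable plant with $n$ states is $O(T^{-(n-1)})$. Without this assumption it is still bounded by a power of $1/T$. However, the worst-case exponent, over plants with any number of inputs, is $2^{\Theta(n)}$ for two modes, $n^{\Theta(n)}$ for each fixed number $N\ge3$ of modes, and $2^{\Theta(n^2)}$ when the number of modes is unrestricted. The lower bounds come from explicit plants in which every convex combination of the modes has controllability index at most three. The upper bounds are achieved by a continuous static feedback built from an implicit Lyapunov function.

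**Index Terms.** Switched linear MIMO systems; finite-time and fixed-time stabilization; peaking; generalized homogeneity; lower bounds.

## I. Introduction

Fast convergence of a linear plant requires a large transient. For a controllable pair with controllability index $\nu$, the minimal $L^2$ norm of a control acting in time $T$ grows like $T^{-(\nu-1/2)}$ [1]. The corresponding growth of the state is the peaking phenomenon [2], [3]. Cheng, Guo, Lin and Wang [4] showed that any decay rate $\lambda>1$ can be assigned with overshoot $O(\lambda^{(n-1)(n+2)/2})$, and applied this to switched systems with a given switching rate [5]. All these exponents are polynomial in the dimension $n$.

Arbitrary switching is harder, because a transient may be interrupted before it has decayed. Labbadi, Polyakov and Efimov [6] extended homogeneous control design [7]–[9] to this setting. Their Theorem 6 gives finite-time, exponential or nearly fixed-time stability when the modes share a dilation generator and a system of linear matrix inequalities (LMIs) is feasible. In discrete time, Picchiotti, Alves Lima and Girard [10] characterized fixed-time stabilizability by a subspace recursion. Invariance criteria for randomly switched systems appear in [11].

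This paper asks what performance can be retained if the common dilation of [6] is dropped. Performance is measured by the *peaking exponent*, the power of $1/T$ at which the optimal overshoot grows. We know of no published lower bound above $n-1$ for this exponent.

There are three contributions. First, for finite-time stabilizable plants with a common dilation, the exponent is exactly $\nu-1\le n-1$. Second, explicit finite-time stabilizable plants are constructed whose exponents are $2^{\Omega(n)}$ with two modes, $n^{\Omega(n)}$ with three modes, and $2^{\Omega(n^2)}$ with $O(n)$ modes. These plants have $\Theta(n)$ inputs. Third, an upper bound is proved for every finite-time stabilizable plant. For all large $n$ and all numbers of modes, the logarithms of the two bounds agree up to an absolute factor. Thus the finite-time conclusion of [6] extends to every plant for which it is possible at all, but no such extension can retain an exponent polynomial in $n$.

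Section II defines the peaking exponent, and Section III collects known tools. The bounds are proved in Section IV and evaluated in Section V. Section VI lists open questions.

### Notation

- $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the semidefinite order.
- $\Sigma=\{1,\dots,N\}$ and $\Delta=\{\alpha\in\mathbb R^N:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$.
- $A(\alpha)=\sum_i\alpha_iA_i$ for $\alpha\in\Delta$.
- The controllability index of $(A,B)$ is the least $\nu$ with $\operatorname{rank}[B,AB,\dots,A^{\nu-1}B]=n$.
- $C$ denotes a positive constant that depends only on the plant and may change from line to line.

## II. Problem Statement

The plant is
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
The signal $\sigma:[0,\infty)\to\Sigma$ is right-continuous and has finitely many switches on bounded intervals. No dwell time is imposed, and modes may coincide.

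**Definition 1.** A *strategy* from $x_0$ assigns to each $\sigma$ a measurable input $u_\sigma$ such that, for every $t>0$:

1. if $\sigma=\sigma'$ on $[0,t)$, then $u_\sigma=u_{\sigma'}$ almost everywhere on $[0,t)$;
2. $\sup_\sigma\|u_\sigma\|_{L^\infty(0,t)}<\infty$.

Let $x_\sigma$ be the resulting solution with $x_\sigma(0)=x_0$. The strategy *settles in time $T$* if $x_\sigma(t)=0$ for all $t\ge T$ and all $\sigma$.

The current mode and the whole past are available to a strategy, and the bound in item 2 may be arbitrarily large. In particular, a locally bounded mode-dependent feedback whose solutions from $x_0$ are bounded uniformly in $\sigma$ defines a strategy.

For a strategy and $\lambda\ge0$, put $S_\lambda=\sup_{\sigma,t}\mathrm e^{\lambda t}\|x_\sigma(t)\|$. If the strategy settles in time $T$, then
$$S_0\ge \mathrm e^{-1}S_{1/T}. \tag{2}$$

**Definition 2.** The plant is *finite-time stabilizable* if from every $x_0$ some strategy settles in a finite time. Its *optimal overshoot* and *peaking exponent* are
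$$M(T)=\sup_{\|x_0\|=1}\inf S_0,\qquad \gamma=\limsup_{T\to0^+}\frac{\ln M(T)}{\ln(1/T)},$$
where the infimum is over strategies from $x_0$ that settle in time $T$.

The problem is to estimate $\Gamma(n,N)$, the supremum of $\gamma$ over finite-time stabilizable plants with $n$ states, $N$ modes and any number of inputs.

## III. Preliminaries

### A. Generalized Homogeneity

The structural assumption of [6] is that the modes are controllable and the equations
$$A_iG_0-G_0A_i+B_iY_i=A_i,\qquad G_0B_i=0,\qquad i\in\Sigma, \tag{3}$$
have a solution with $G_0$ independent of $i$. The common dilation is then generated by $I+\mu G_0$, where $\mu$ is the homogeneity degree.

**Theorem 1** (see [6]–[8]). *Let the modes be controllable. For $N=1$, (3) is solvable. For any $N$ and any solution of (3), the matrix $G_0-I$ is invertible, and with $K_i=Y_i(G_0-I)^{-1}$ the matrices $A_{0,i}=A_i+B_iK_i$ satisfy $A_{0,i}G_0-G_0A_{0,i}=A_{0,i}$.*

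### B. Matrix Pencils

**Theorem 2** (real Kronecker form, see [12, Ch. XII]). *Constant real changes of basis in the domain and target make a real pencil $P_0+sP_1$ block diagonal. Each block is of one of the following types:*

1. *it is injective for every $s\in[0,1]$;*
2. *its kernel at each $s$ is spanned by $(1,s,\dots,s^b)^\top$, for some $b\ge0$;*
3. *it is a Jordan block $\xi\mapsto(t\xi_1+\xi_2,\dots,t\xi_{b-1}+\xi_b,t\xi_b)$, where $t=s-s_0$ and $s_0\in[0,1]$.*

### C. Polynomial Equations

**Theorem 3** (bihomogeneous Bézout bound, see [13]). *Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, the $i$-th having degrees at most $(d_i,d_i')$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $X^aY^b$ in $\prod_i(d_iX+d_i'Y)$.*

## IV. Main Result

The analysis rests on the covectors that fast switching can shield from the input.

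**Definition 3.** A pair $(\alpha,p)\in\Delta\times\mathbb R^n$ is *input-free* if $\alpha_iB_i^\top p=0$ for all $i$. Set $W_0=\mathbb R^n$ and
$$W_{k+1}=\operatorname{span}\{p\in W_k:\ (\alpha,p)\text{ is input-free and }A(\alpha)^\top p\in W_k\text{ for some }\alpha\in\Delta\}. \tag{4}$$
Let $\Pi_k$ be the orthogonal projector onto $W_k^\perp$.

The subspaces decrease, and they are constant once two consecutive ones agree. Hence $W_k=W_n$ for $k\ge n$. Recursions of this kind are standard in geometric control [10], [11], [14]. Here (4) serves to organize quantitative estimates.

### A. Lower Bounds

The first auxiliary statement is a support-function inequality, related to the invariance conditions in [15].

**Lemma 1.**

(a) *Let a strategy have $S_\lambda<\infty$ for some $\lambda>0$, and define the seminorm $h(p)=\sup_{\sigma,t}\mathrm e^{\lambda t}|p^\top x_\sigma(t)|$. Every input-free pair satisfies*
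$$\lambda h(p)\le h(A(\alpha)^\top p). \tag{5}$$

(b) *If the plant is finite-time stabilizable, then $W_n=\{0\}$.*

*Proof.* Fix a strategy and $t_1>0$. By Definition 1 and Gronwall's inequality, all $x_\sigma$ have a common Lipschitz constant on $[0,t_1]$. Call $[t,t+\tau]\subset[0,t_1]$ an *$\alpha$-cycle* if $\sigma$ spends time $\alpha_i\tau$ in each mode $i$ there. If $(\alpha,p)$ is input-free, the input does not enter $p^\top\dot x$ during such a cycle. Therefore, uniformly in $\sigma$ and $t$,
$$p^\top x(t+\tau)=p^\top x(t)+\tau\,p^\top A(\alpha)x(t)+O(\tau^2). \tag{6}$$

(a) Fix $\sigma$ and $t_0<t_1$. Replace $\sigma$ on $[t_0,t_1)$ by $\alpha$-cycles of equal length $\tau$. By causality, $x(t_0)$ is unchanged. Summing (6) and letting $\tau\to0$ gives
$$|p^\top x_\sigma(t_0)|\le \mathrm e^{-\lambda t_1}h(p)+h(A(\alpha)^\top p)\int_{t_0}^{t_1}\mathrm e^{-\lambda t}\,dt.$$
Let $t_1\to\infty$, multiply by $\lambda\mathrm e^{\lambda t_0}$, and take the supremum over $\sigma$ and $t_0$.

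(b) Suppose $W_n\ne\{0\}$. Since $W_{n+1}=W_n$, there is a basis $\{p_a\}$ of $W_n$ and there are input-free pairs $(\alpha^a,p_a)$ with $A(\alpha^a)^\top p_a\in W_n$. Put $\rho(x)=\max_a|p_a^\top x|$. Then $|p_a^\top A(\alpha^a)x|\le\kappa\rho(x)$ for some $\kappa$ and all $a,x$.

Take $x_0$ with $\rho(x_0)>0$ and a strategy from $x_0$ that settles in time $T$. Divide $[0,T]$ into intervals of small length $\tau$. On each interval run an $\alpha^a$-cycle, where $a$ attains $\rho$ at the start of the interval. By (6),
$$0=\rho(x(T))\ge(1-\kappa\tau)^{T/\tau}\rho(x_0)-O(\tau).$$
This is false for small $\tau$. ∎

The plants considered in [6] are treated first.

**Theorem 4.** *Let the plant be finite-time stabilizable, with controllable modes satisfying (3). Let $\nu$ be the controllability index of $(A_1,B_1)$. Then $\gamma=\nu-1$.*

*Proof.* Take a unit vector $p$ with $B_1^\top(A_1^\top)^kp=0$ for $0\le k\le\nu-2$, and let $x_0=p$. Iterating (5) in mode 1 gives
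$$\lambda^{\nu-1}\le\lambda^{\nu-1}h(p)\le h((A_1^\top)^{\nu-1}p)\le CS_\lambda.$$
By (2), $\gamma\ge\nu-1$.

By Theorem 1, $G_0A_{0,1}^kB_1=-kA_{0,1}^kB_1$. Thus $G_0$ is diagonalizable with spectrum in $\{0,-1,\dots,1-\nu\}$. For $0<\varepsilon\le1$ it follows that
$$\|\varepsilon^{-G_0}\|\le C,\qquad \|\varepsilon^{G_0}\|\le C\varepsilon^{1-\nu},\qquad \varepsilon^{-G_0}A_{0,i}=\varepsilon A_{0,i}\varepsilon^{-G_0},\qquad \varepsilon^{-G_0}B_i=B_i.$$

Superposing strategies from a basis gives a time $T_0$ such that every initial state $\xi$ has a strategy settling in time $T_0$ with $S_0\le C\|\xi\|$. Apply this to $\xi=\varepsilon^{G_0}x_0$, and write the input as $K_\sigma x+v$. Then $\tilde x(t)=\varepsilon^{-G_0}x(t/\varepsilon)$ solves (1) from $x_0$, with signal $\tilde\sigma(t)=\sigma(t/\varepsilon)$ and input $K_{\tilde\sigma}\tilde x+\varepsilon^{-1}v(t/\varepsilon)$. Hence $M(\varepsilon T_0)\le C\varepsilon^{1-\nu}$. ∎

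In this proof each application of (5) adds one to the exponent. In the following plants each stage multiplies it.

**Theorem 5.** *Let $L,d\ge1$ be integers and let $r\ge2$ be even. There are plants with integer matrices, a common input matrix $B$, and the following data:*

(i) *$N=2$, $n=3L+1$, $c=2$ and $E=2^{L+1}-2$;*

(ii) *$N=d+2$, $n=(2r+1)d+4L+3$, $c=3$ and $E=r^d+r^{2d}+\dots+r^{Ld}$.*

*In both cases $W_n=\{0\}$, and every pair $(A(\alpha),B)$ has controllability index at most three. Moreover, there is a unit vector $x_0$ from which every strategy satisfies*
$$S_\lambda\ge(\lambda/c)^E\qquad\text{for all }\lambda\ge c. \tag{7}$$
*In particular, $M(T)\ge\mathrm e^{-1}(cT)^{-E}$ for $T\le1/c$.*

These plants are finite-time stabilizable by Theorem 6 below.

*Proof.* We may assume $S_\lambda<\infty$. In each case we find numbers $H_1,\dots,H_{L+1}\le S_\lambda$ with $H_1\ge1$ and
$$\lambda\delta H_k\le(c-1)H_1+\delta^DH_{k+1}\qquad(0<\delta\le1,\ 1\le k\le L). \tag{8}$$
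Here $D=2$ in case (i) and $D=r^d$ in case (ii). If $H_k\ge H_1$, the choice $\delta=cH_1/(\lambda H_k)$ is allowed and gives
$$\frac{H_{k+1}}{H_1}\ge\Big(\frac\lambda c\,\frac{H_k}{H_1}\Big)^D\ge1.$$
By induction, $H_{L+1}\ge(\lambda/c)^{D+\dots+D^L}$, which is (7). The bound on $M(T)$ then follows from (2).

**Case (i).** Consider
$$\begin{aligned}
\dot a_k&=y_1+(s-k)v_k,& \dot y_k&=(s-k)y_{k+1}-v_k,\\
\dot v_k&=u_k\quad(1\le k\le L),& \dot y_{L+1}&=u_{L+1}.
\end{aligned}\tag{9}$$
The two modes are $s=0$ and $s=L+1$, so their convex combinations correspond to $s\in[0,L+1]$.

Identify covectors with linear forms in the state. Then $W_1$ consists of the forms $p=\sum_{k\le L}(\xi_ka_k+\eta_ky_k)$, for which
$$A^\top p=\Big(\sum_k\xi_k\Big)y_1+\sum_k(s-k)\eta_k\,y_{k+1}+\sum_k\big((s-k)\xi_k-\eta_k\big)v_k. \tag{10}$$

*The recursion.* Suppose $j\ge1$ and no form in $W_j$ involves $y_{k+1}$. If $p,A^\top p\in W_j$, then $\eta_k=(s-k)\xi_k$ and $(s-k)\eta_k=0$, so $\eta_k^2=0$. Hence no form in $W_{j+1}$ involves $y_k$. It follows that $W_{L+1}\subset\operatorname{span}\{a_1,\dots,a_L\}$.

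If $p,A^\top p\in W_{L+1}$, then $(s-k)\xi_k=0$ for all $k$, and $\sum_k\xi_k=0$. At most one $\xi_k$ is nonzero, so $p=0$. Thus $W_{L+2}=\{0\}$.

*The index.* Fix $s$ and suppose that $p$, $p'=A^\top p$ and $A^\top p'$ all lie in $W_1$. The form $p'$ involves no $a_k$, so (10) applied to $p'$ gives $p'=0$. The preceding equations then all hold for $p$, and $p=0$. Hence $[B,AB,A^2B]$ has full rank.

*The inequality.* Let $x_0$ have $y_1=1$ and all other coordinates zero, and put $H_k=h(y_k)$. At $s=k\pm\delta$, formula (10) gives
$$A^\top(a_k\pm\delta y_k)=y_1+\delta^2y_{k+1}.$$
By (5), $\lambda h(a_k\pm\delta y_k)\le H_1+\delta^2H_{k+1}$. The difference of the two forms is $2\delta y_k$, so the triangle inequality gives (8).

**Case (ii).** The construction uses repeated powering, as in the classical examples of large Łojasiewicz exponents [16]. One block of $O(rd)$ states produces the power $D=r^d$. A selector parameter $\theta$ lets all $L$ stages share this block, so each stage costs only four more states.

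The plant is defined through its transposed matrices. Let $\omega=(\theta,s_1,\dots,s_d)\in\mathbb R^{d+1}$. Let $\xi$ be a vector with coordinates
$$w,\qquad w_{j,l}\ \ (1\le j\le d,\ 1\le l\le r),\qquad y_k,\ z_k\ \ (1\le k\le L).$$
With $w_{j,0}=w$, let $F(\omega)\xi$ be the list of the $rd+d+2L+1$ expressions
$$\begin{gathered}
w_{j,l}-s_jw_{j,l-1},\qquad w_{j+1,1}-w_{j,r}\ \ (j<d),\\
(\theta-k)y_k,\qquad(\theta-k)z_k,\qquad \sum_{k\le L}y_k-\theta w_{1,1},\qquad\sum_{k\le L}z_k-\theta w_{d,r}.
\end{gathered}\tag{11}$$
A covector is $p=(\xi,y_{L+1},\zeta)$, where $y_{L+1}$ is a scalar and $\zeta$ has one coordinate for each expression in (11). The total dimension is $(2r+1)d+4L+3$.

Let $\mathbf e_k$ and $\mathbf f_k$ be the unit vectors of the coordinates $y_k$ and $z_k$. Define
$$B^\top p=(y_{L+1},\zeta),\qquad A_\omega^\top p=w\,\mathbf e_1+\sum_{k\le L}z_k\mathbf e_{k+1}+(0,0,F(\omega)\xi). \tag{12}$$
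The matrix $A_\omega$ is affine in $\omega$. The $d+2$ modes are its values at the vertices of an integer simplex containing $[0,L]\times[-1,1]^d$.

*The recursion.* For any $\omega$, the equation $F(\omega)\xi=0$ has two consequences.

- If $w=0$, then $\xi=0$. Indeed, all $w_{j,l}$ vanish. At most one $y_k$ is nonzero and their sum is zero, so they all vanish. The same holds for the $z_k$.
- If $z_k=0$, then $y_k=0$. This is clear when $\theta\ne k$ or $w=0$. Otherwise $s_{j+1}=s_j^r$ for $j<d$, so $y_k=ks_1w$ and $z_k=ks_1^Dw$.

Now $W_1=\{y_{L+1}=0,\ \zeta=0\}$. Suppose $j\ge1$ and the coordinate $y_{k+1}$ vanishes on $W_j$. Every generator of $W_{j+1}$ has $F(\omega)\xi=0$ and $z_k=0$, so $y_k$ vanishes on $W_{j+1}$. Hence $y_1$ vanishes on $W_{L+1}$. Every generator of $W_{L+2}$ then has $F(\omega)\xi=0$ and $w=0$. Thus $W_{L+2}=\{0\}$.

*The index.* Suppose $p$, $p'=A_\omega^\top p$ and $A_\omega^\top p'$ lie in $W_1$. The $w$-coordinate of $p'$ is zero, so $p'=0$ by the first consequence. Then $p$ has $w=0$ and $F(\omega)\xi=0$, so $p=0$.

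*The inequality.* Let $x_0=\mathbf e_1$ and $H_k=h(\mathbf e_k)$. For $\delta\in[-1,1]$ put $s_j=\delta^{r^{j-1}}$. Let $\pi(\delta)$ be the covector with $w=1$, $w_{j,l}=s_j^l$ and all other coordinates zero. By (11) and (12),
$$\begin{aligned}
A_\omega^\top\pi(\delta)&=\mathbf e_1&&\text{at }\theta=0,\\
A_\omega^\top\big(\pi(\delta)+k\delta\,\mathbf e_k+k\delta^D\mathbf f_k\big)&=\mathbf e_1+k\delta^D\mathbf e_{k+1}&&\text{at }\theta=k.
\end{aligned}$$
Both covectors lie in $\ker B^\top$. Apply (5) to each, use the triangle inequality, and divide by $k$:
$$\lambda h(\delta\mathbf e_k+\delta^D\mathbf f_k)\le2H_1+\delta^DH_{k+1}.$$
Since $D$ is even, the covectors on the left for $\delta$ and $-\delta$ differ by $2\delta\mathbf e_k$. This gives (8). ∎

**Remark 1.** Inequality (7) concerns exponential stabilization and does not require exact settling. It also covers mere contraction. Suppose a locally bounded feedback gives $\|x(T)\|\le R/\mathrm e$ and $\|x(t)\|\le MR$ on $[0,T]$, for all $\sigma$ and all $\|x_0\|=R$. Rescaling and restarting it at multiples of $T$ yields a strategy from any unit vector with $S_{1/T}\le\mathrm eM$. Thus the bound applies to all three types of convergence considered in [6].

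### B. Upper Bounds

The next statement limits the factor by which one stage can multiply the exponent. Put $q=\min\{N,n+1\}$ and
$$g_k(\alpha,p)=\|\Pi_kA(\alpha)^\top p\|^2+\sum_i\alpha_i\|B_i^\top p\|^2,$$
$$D_k=\begin{cases}1+\dim W_k-\dim W_{k+1},&N=2,\\[2pt] 3\cdot6^q\binom{n+q}{q},&N\ne2.\end{cases}$$

**Lemma 2.** *For all $\alpha\in\Delta$ and all unit vectors $p\in W_k$,*
$$\|\Pi_{k+1}p\|^{2D_k}\le C\,g_k(\alpha,p). \tag{13}$$

*Proof.* **Two modes.** Write $\alpha=(1-s,s)$ and consider on $W_k$ the pencil
$$P(s)p=\big((1-s)B_1^\top p,\ sB_2^\top p,\ \Pi_kA(\alpha)^\top p\big).$$
The number $\varepsilon=\|P(s)p\|$ is bounded and satisfies $\varepsilon^2\le g_k$. The space $W_{k+1}$ is spanned by the kernels of $P(s)$ for $s\in[0,1]$. In the coordinates of Theorem 2, it is therefore spanned by the domains of the blocks of type 2 and the first basis vectors of the Jordan blocks. We bound the remaining coordinates of $p$.

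In a block of type 1 they are $O(\varepsilon)$, by compactness. In a Jordan block of size $b$,
$$\xi_{j+1}=(-t)^j\xi_1+O(\varepsilon)\quad(1\le j<b),\qquad t^b\xi_1=O(\varepsilon).$$
Since $\xi_1$ is bounded, $|t\xi_1|^b=O(\varepsilon)$. Hence $\xi_2,\dots,\xi_b=O(\varepsilon^{1/b})$. These $b-1$ coordinates vanish on $W_{k+1}$, so $b\le D_k$. This proves (13).

**Any number of modes.** We use perturbation and counting of critical points, a standard method of real algebraic geometry [17].

For fixed $p$, the value of $g_k$ depends on $\alpha$ only through the point $\sum_i\alpha_i(\Pi_kA_i^\top p,\|B_i^\top p\|^2)$. This point lies in $W_k^\perp\times\mathbb R$, which has dimension at most $n$. By Carathéodory's theorem, it suffices to treat each face $\Delta'$ of $\Delta$ with $q$ vertices.

Let $\mathcal P$ be the product of $\Delta'$ and the cube $[-1,1]^{\dim W_k}$, taken in orthonormal coordinates of $W_k$. Put
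$$f(p)=\|\Pi_{k+1}p\|^2,\qquad \psi(K)=\max_{\mathcal P}(f-Kg_k)\ge0.$$
By (4), $g_k=0$ implies $f=0$ on $\mathcal P$. Compactness gives $\psi(K)\to0$ as $K\to\infty$.

Take a real linear form $l(\alpha,p)$ and put $\phi=f-Kg_k+l$. Consider any face $\mathcal F$ of $\mathcal P$, including the vertices and $\mathcal P$ itself. Choose affine coordinates $\beta\in\mathbb R^a$ on its simplex factor and $\eta\in\mathbb R^b$ on its cube factor, so that $a<q$ and $b\le n$. Define
$$Z=\{(K,\beta,\eta)\in\mathbb C^{1+a+b}:\ \nabla_{\beta,\eta}\phi=0\}.$$
This is a fiber of a polynomial map into $\mathbb C^{a+b}$ that does not depend on $l$. The critical values of that map lie in a proper algebraic subset. Hence, for almost every real $l$, the set $Z$ is empty or a smooth curve for every face.

In the groups $(K,\beta)$ and $\eta$, the equations $\nabla_\eta\phi=0$ have degrees at most $(3,1)$, and the equations $\nabla_\beta\phi=0$ have degrees at most $(2,2)$. Intersect $Z$ with a generic hyperplane. By Theorem 3, $\deg Z$ is at most the coefficient of $X^{a+1}Y^b$ in $(3X+Y)^b(2X+2Y)^a(X+Y)$. Comparison with $2^a(3X+Y)^{a+b+1}$ gives
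$$\deg Z\le2^a3^{a+1}\binom{a+b+1}{a+1}\le\frac12\,6^q\binom{n+q}{q}.$$

The map $(K,\phi):Z\to\mathbb C^2$ is given by polynomials of degree at most five. The image of an irreducible component $Z'$ is a point or is dense in a plane curve. In the second case, pulling back a generic line shows that the curve has degree at most $5\deg Z'$. Thus a nonzero polynomial $\Phi_{\mathcal F,l}$ of degree at most $D':=D_k-1$ vanishes on the image of $Z$.

For each real $K$, a maximizer of $\phi$ on $\mathcal P$ is a critical point in the relative interior of some face. Therefore
$$\prod_{\mathcal F}\Phi_{\mathcal F,l}\big(K,\max\nolimits_{\mathcal P}\phi\big)=0.$$
Normalize the coefficient vectors, and let $l\to0$ along a sequence on which they all converge. We obtain nonzero polynomials $\Phi_{\mathcal F}$ of degree at most $D'$ with $\prod_{\mathcal F}\Phi_{\mathcal F}(K,\psi(K))=0$ for all $K$.

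Let $c_{\mathcal F}(y)$ be the coefficient of the highest power of $K$ in $\Phi_{\mathcal F}(K,y)$. If $\Phi_{\mathcal F}(K,y)=0$ with $K\ge1$ and $|y|\le1$, then $|c_{\mathcal F}(y)|\le C/K$. Since $c_{\mathcal F}$ is nonzero and has degree at most $D'$, also $|y|^{D'}\le C|c_{\mathcal F}(y)|$ near $y=0$. Hence $\psi(K)\le C_0K^{-1/D'}$ for large $K$. After enlarging $C_0$, this holds for all $K>0$.

Thus $f\le C_0K^{-1/D'}+Kg_k$ on $\mathcal P$. At a point with $f>0$, choosing $K=(2C_0/f)^{D'}$ gives $f^{D'+1}\le Cg_k$. ∎

Assume now that $W_n=\{0\}$. Let $\ell\le n$ be the first index with $W_\ell=\{0\}$, and put
$$\bar\gamma=1+\prod_{k=0}^{\ell-1}(20D_k). \tag{14}$$
A Lyapunov function is constructed in the dual variable by a form of backstepping. Convex duality for uncertain linear systems is developed in [18], [19]. The additional task here is to bound the loss at each stage.

**Lemma 3.** *Let $W_n=\{0\}$. For every sufficiently large $\lambda$ there is a function $Q$, positively homogeneous of degree two and smooth on $\mathbb R^n\setminus\{0\}$, such that for all $p\ne0$ and $i\in\Sigma$,*
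$$I\preceq\nabla^2Q(p)\preceq\lambda^{\bar\gamma}I,\qquad \mathcal L_iQ(p):=\nabla Q(p)^\top A_i^\top p+\lambda Q(p)\le\lambda^{\bar\gamma}\|B_i^\top p\|^2.$$

*Proof.* Let $\lambda\ge1$. For $k=\ell,\dots,0$ we construct functions $Q_k$ with this homogeneity and smoothness, and numbers $\Lambda_k\ge\lambda$, such that
$$\begin{gathered}
(k+1)I\preceq\nabla^2Q_k\preceq\Lambda_kI,\\
\mathcal L_iQ_k(p)\le-3k\|p\|^2+\Lambda_k\big(\|B_i^\top p\|^2+\|\Pi_kp\|^2\big).
\end{gathered}\tag{15}$$
Since $\Pi_\ell=I$, we start with $Q_\ell=(\ell+1)\|p\|^2/2$ and $\Lambda_\ell=C\lambda$. Suppose (15) holds for $k+1$, and write $Q=Q_{k+1}$ and $\Lambda=\Lambda_{k+1}$.

*1) A correction at each point of $W_k$.* For a unit vector $w\in W_k$, Lemma 2 gives
$$\Lambda\|\Pi_{k+1}w\|^2\le1+\big(\Lambda\|\Pi_{k+1}w\|^2\big)^{D_k}\le1+C\Lambda^{D_k}g_k(\alpha,w).$$
Average (15) with weights $\alpha_i$, and use that $\|\Pi_kA(\alpha)^\top w\|$ is bounded. With $K=C\Lambda^{2D_k}\ge\lambda\Lambda$,
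$$\sum_i\alpha_i\mathcal L_iQ(w)\le-(3k+2)+K\|\Pi_kA(\alpha)^\top w\|+K\sum_i\alpha_i\|B_i^\top w\|^2. \tag{16}$$
Define
$$J_i(w,v)=\mathcal L_iQ(w)+v^\top A_i^\top w-K\|B_i^\top w\|^2,$$
and let $v$ range over the ball of radius $K$ in $W_k^\perp$. Inequality (16) says that $\max_\alpha\min_v\sum_i\alpha_iJ_i(w,v)\le-(3k+2)$. By the minimax theorem, a single $v$ in this ball gives $J_i(w,v)\le-(3k+2)$ for all $i$.

*2) Smoothing.* Each $J_i(\cdot,v)$ is $CK$-Lipschitz on the unit ball. So the same $v$ gives $J_i\le-(3k+1)$ at unit vectors within distance $\varrho=1/(CK)$ of $w$.

Choose a maximal $\varrho/2$-separated set $\{w_a\}$ on the unit sphere of $W_k$, with corresponding vectors $v_a$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. On the sphere, let $v(w)$ be the average of the $v_a$ with weights proportional to $\chi(\|w-w_a\|^2/\varrho^2)$. These weights sum to at least one, and at most $5^n$ of them are nonzero at any point.

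Extend $v$ to $W_k$ by positive homogeneity of degree one. Since $J_i$ is affine in $v$,
$$J_i(w,v(w))\le-(3k+1)\|w\|^2\qquad(w\in W_k). \tag{17}$$
At unit vectors, the derivative of $v$ of order $j=0,1,2$ is bounded by $CK\varrho^{-j}\le CK^{j+1}$.

*3) Preserving convexity.* Write $p=w+z$ with $w\in W_k$ and $z=\Pi_kp$. Define
$$R(p)=\chi\Big(\frac{\|z\|^2}{\delta^2\|w\|^2}\Big)\,z^\top v(w),$$
with $R=0$ when $w=0$. This function is positively homogeneous of degree two and smooth off the origin. Its Hessian need only be estimated for $\|w\|=1$ and $\|z\|\le\delta$.

In that region, a derivative of the factor $\chi(\cdot)z$ of total order at most two, and of order $j$ in $z$, is $O(\delta^{1-j})$. Consequently
$$\|R_{ww}\|\le C\delta K^3,\qquad\|R_{wz}\|\le CK^2,\qquad\|R_{zz}\|\le CK/\delta.$$
Take $\delta=1/(2CK^3)$. By Young's inequality there is a constant $C_1$, depending only on the plant, such that every direction $p'=w'+z'$ satisfies
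$$|p'^\top\nabla^2R\;p'|\le\|w'\|^2+C_1K^4\|z'\|^2.$$
Hence $Q_k=Q+R+\frac12C_1K^4\|z\|^2$ satisfies $(k+1)I\preceq\nabla^2Q_k\preceq CK^4I$.

*4) Extending the inequality.* On $W_k$ we have $Q_k=Q$ and $\nabla Q_k=\nabla Q+v$. By (17), the function
$$\mathcal L_iQ_k(p)+(3k+1)\|p\|^2-K\|B_i^\top p\|^2$$
is nonpositive on $W_k$. It is positively homogeneous of degree two and, since $\lambda\le K$, it is $CK^5$-Lipschitz on the unit ball. It is therefore at most
$$CK^5\|z\|\,\|p\|\le\|p\|^2+CK^{10}\|z\|^2.$$
This proves (15) with $\Lambda_k=CK^{10}=C\Lambda_{k+1}^{20D_k}$.

Finally, $\Pi_0=0$, and $\Lambda_0\le C\lambda^{\bar\gamma-1}\le\lambda^{\bar\gamma}$ for large $\lambda$. ∎

As in [6], [9], the feedback is defined through an implicit Lyapunov function. No dilation is available to generate its level sets, so they are obtained by interpolating the functions of Lemma 3. Interpolation is possible because the inequality in that lemma is linear in $Q$.

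**Theorem 6.** *Let $W_n=\{0\}$ and $0<T\le1$. There is a feedback $u=\varphi_\sigma(x)$, continuous in $x$ and locally Lipschitz off the origin, with the following properties under arbitrary switching:*

- *the origin is uniformly stable, and $x(t)=0$ for all $t\ge T$ and all $x_0\in\mathbb R^n$;*
- *if $\|x_0\|\le1$, then $\|x(t)\|\le CT^{-\bar\gamma}$ and $\|u(t)\|\le CT^{-2\bar\gamma}$ for all $t$.*

*In particular, the plant is finite-time stabilizable and $\gamma\le\bar\gamma$.*

*Proof.* Fix a large $\lambda\ge2$. For $j\in\mathbb Z$ put
$$\lambda_j=\lambda^{2^{|j|}},\qquad\Lambda_j=\lambda_j^{\bar\gamma},\qquad c_0=1,\qquad c_{j+1}=\Lambda_j^3c_j.$$
Let $P_j$ be $c_j$ times the function of Lemma 3 for the rate $\lambda_j$. Euler's identity and $\Lambda_{j+1}\le\Lambda_j^2$ give
$$\tfrac12c_j\|p\|^2\le P_j(p)\le\tfrac12c_j\Lambda_j\|p\|^2,\qquad 2P_j\le P_{j+1}\le\Lambda_j^5P_j. \tag{18}$$
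For $s=j+\theta$ with $\theta\in[0,1]$, set
$$P_s=(1-\theta)P_j+\theta P_{j+1},\qquad\kappa_s=(1-\theta)c_j\Lambda_j+\theta c_{j+1}\Lambda_{j+1}.$$
With $\rho_j=\min\{\lambda_j,\lambda_{j+1}\}$, Lemma 3 gives
$$\nabla P_s(p)^\top A_i^\top p-\kappa_s\|B_i^\top p\|^2\le-\rho_jP_s(p). \tag{19}$$

*The implicit function.* Let $V(s,x)=\max_p\{p^\top x-P_s(p)\}$. By strong convexity, the maximizer $p=p(s,x)$ is the unique solution of $\nabla P_s(p)=x$. It is smooth on each set $[j,j+1]\times(\mathbb R^n\setminus\{0\})$, and there
$$V=P_s(p),\qquad\nabla_xV=p,\qquad\partial_sV=-(P_{j+1}-P_j)(p)<0.$$
By (18),
$$\frac{\|x\|^2}{2c_j\Lambda_j}\le V(j,x)\le\frac{\|x\|^2}{2c_j}. \tag{20}$$
We have $c_j\to\infty$ as $j\to+\infty$, and $c_j\le\Lambda_j^{-3}$ for $j<0$. Hence $V(s,x)=1$ defines a locally Lipschitz function $s(x)$ on $\mathbb R^n\setminus\{0\}$. Its sublevel sets are bounded, and $s(x)\to-\infty$ exactly when $x\to0$.

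*The feedback.* Define
$$\varphi_i(x)=-\kappa_{s(x)}B_i^\top p(s(x),x),\qquad\varphi_i(0)=0.$$
Since $P_s(p)=1$, both $(1-\theta)c_j\|p\|^2$ and $\theta c_{j+1}\|p\|^2$ are at most $2$. Thus
$$\|\varphi_i(x)\|\le C\big(\sqrt{c_j}\,\Lambda_j+\sqrt{c_{j+1}}\,\Lambda_{j+1}\big)\qquad\text{if }s(x)\in[j,j+1]. \tag{21}$$
The right side tends to zero as $j\to-\infty$, so $\varphi_i$ is continuous at the origin.

*Convergence.* Along a solution with $s\in[j,j+1]$, inequality (19) gives $p^\top\dot x\le-\rho_j$. In particular, every surface $V(j,x)=1$ is crossed strictly inward. By (18),
$$1=P_s(p)\ge(\theta+\Lambda_j^{-5})(P_{j+1}-P_j)(p).$$
Therefore, between consecutive surfaces,
$$\dot\theta=\frac{p^\top\dot x}{(P_{j+1}-P_j)(p)}\le-\rho_j(\theta+\Lambda_j^{-5}).$$
So $s$ decreases, the origin is uniformly stable, and no solution can leave the origin.

Since $\Lambda_j\le\rho_j^{2\bar\gamma}$, the time spent with $s\in[j,j+1]$ is at most $\rho_j^{-1}\ln(1+\Lambda_j^5)\le C\rho_j^{-1/2}$. The sum over $j\in\mathbb Z$ is at most $C\lambda^{-1/2}$. Choosing $\lambda=C/T^2$ with $C$ large makes it at most $T$.

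If $\|x_0\|\le1$, then (20) gives $s(x(t))<0$ until the origin is reached. By (20) and (21), $\|x(t)\|^2\le2\Lambda_0$ and $\|u(t)\|\le C\Lambda_0$. Finally, $\Lambda_0=\lambda^{\bar\gamma}\le CT^{-2\bar\gamma}$. ∎

### C. The Worst-Case Exponent

**Theorem 7.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge30$:*

1. *$\Gamma(n,1)=n-1$;*
2. *$2^{\lfloor(n+2)/3\rfloor}-2\le\Gamma(n,2)\le40^n+1$;*
3. *for $N\ge3$ and $q=\min\{N,n+1\}$,*
$$\Big(\frac{2n}q\Big)^{c_1nq}\le\Gamma(n,N)\le\Big(\frac{2n}q\Big)^{c_2nq}.$$

*In particular, $\Gamma(n,N)=n^{\Theta(n)}$ for each fixed $N\ge3$, and $\sup_N\Gamma(n,N)=2^{\Theta(n^2)}$.*

*Proof.* A single mode is finite-time stabilizable exactly when it is controllable. Item 1 follows from Theorems 1 and 4, since an integrator chain has $\nu=n$.

*Upper bounds.* By Lemma 1(b) and Theorem 6, every finite-time stabilizable plant has $\gamma\le\bar\gamma$.

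For $N=2$ we have $\sum_{k<\ell}(D_k-1)=n$. Thus $\prod_kD_k\le2^n$ and $\bar\gamma\le40^n+1$.

For $N\ge3$, use $\binom{n+q}q\le(3\mathrm en/q)^q$ to obtain $20D_k\le60(18\mathrm en/q)^q$. The product in (14) has at most $n$ factors, and $2n/q>1.9$. This gives the upper bound in item 3.

*Lower bounds.* The plants of Theorem 5 are finite-time stabilizable by Theorem 6 and have $\gamma\ge E$. Both properties persist if modes are repeated or decoupled integrators with their own inputs are appended.

For $N=2$, take $L=\lfloor(n-1)/3\rfloor$ in case (i).

For $N\ge3$, use case (ii) with
$$L=\Big\lfloor\frac n{10}\Big\rfloor,\qquad d=\min\{N-2,L\},\qquad r=2\Big\lfloor\frac n{10d}\Big\rfloor.$$
Then $d+2\le N$ and $(2r+1)d+4L+3\le0.9n+3\le n$. Moreover, $L\ge n/20$ and $q/20\le d\le q$. Since $r\ge\max\{2,n/(10q)\}$, we have $r^6\ge2n/q$. Hence
$$\Gamma(n,N)\ge r^{dL}\ge(2n/q)^{nq/2400}.\qquad∎$$

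## V. Examples

The values in this section are evaluations of the bounds proved above.

Plant (9) already exceeds the exponent $n-1$ at $L=3$, where $n=10$ and $E=14$. For $L=5$ it has 16 states, six inputs and two modes, and its matrix entries are integers of modulus at most five. Every frozen convex combination of its modes can be settled in time $T$ with overshoot $O(T^{-2})$. Under arbitrary switching,
$$M(T)\ge\mathrm e^{-1}(2T)^{-62}\qquad(T\le1/2).$$
Settling in time $T=1/4$ therefore forces an overshoot above $10^{18}$.

Small initial states help very little. By linearity, a strategy from $\varepsilon x_0$, with $0<\varepsilon\le1$, that keeps this plant in the unit ball has settling time at least $\frac12(\varepsilon/\mathrm e)^{1/62}$. For $\varepsilon=10^{-18}$ this is still more than $1/4$.

The table compares finite-time stabilizable plants of dimension $n=100$.

| Plant | Modes | Peaking exponent |
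|---|---|---|
| Common dilation (3) | any number | at most $99$ |
| Theorem 5(i), $L=33$ | 2 | at least $2^{34}-2>10^{10}$ |
| Theorem 5(ii), $d=1$, $r=14$, $L=17$ | 3 | at least $14^{17}>10^{19}$ |
| Theorem 5(ii), $d=5$, $r=4$, $L=13$ | 7 | at least $2^{130}>10^{39}$ |

## VI. Conclusions

The common dilation of [6] is not needed for fixed-time stabilization by continuous feedback, but it guarantees a peaking exponent of at most $n-1$. Without it, the worst-case exponent over finite-time stabilizable plants with any number of inputs is $2^{\Theta(n)}$ for two modes, $n^{\Theta(n)}$ for each fixed $N\ge3$, and $2^{\Theta(n^2)}$ in general. The lower bounds hold for every strategy in the sense of Definition 1, so memory and time-varying gains do not avoid them.

Two questions are left open. The constants in the exponents of the upper and lower bounds do not match. The examples also use $\Theta(n)$ inputs, and the worst case for a bounded number of inputs is not determined here.

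## References

[1] T. I. Seidman, "How violent are fast controls?," *Math. Control Signals Systems*, vol. 1, pp. 89–95, 1988.

[2] R. N. Izmailov, "The peak effect in stationary linear systems with scalar inputs and outputs," *Autom. Remote Control*, vol. 48, 1987.

[3] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[4] D. Cheng, L. Guo, Y. Lin and Y. Wang, "A note on overshoot estimation in pole placements," *J. Control Theory Appl.*, vol. 2, pp. 161–164, 2004; with erratum, arXiv:math/0509705.

[5] D. Cheng, L. Guo, Y. Lin and Y. Wang, "Stabilization of switched linear systems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[6] M. Labbadi, A. Polyakov and D. Efimov, "Accelerated stabilization of switched linear MIMO systems using generalized homogeneity," arXiv:2602.08903, 2026.

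[7] K. Zimenko, A. Polyakov, D. Efimov and W. Perruquetti, "Robust feedback stabilization of linear MIMO systems using generalized homogenization," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[8] A. Polyakov, *Generalized Homogeneity in Systems and Control*, 2nd ed. Springer, 2025.

[9] A. Polyakov, D. Efimov and W. Perruquetti, "Robust stabilization of MIMO systems in finite/fixed time," *Int. J. Robust Nonlinear Control*, vol. 26, 2016.

[10] F. Picchiotti, T. Alves Lima and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[11] D. Goreac and M. Martinez, "Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes," arXiv:1507.00554, 2015.

[12] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[13] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects m-homogeneous structures," *Appl. Math. Comput.*, vol. 24, 1987.

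[14] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

[15] B. Legat and R. M. Jungers, "Geometric control of hybrid systems," arXiv:2112.03394, 2021.

[16] S. Ji, J. Kollár and B. Shiffman, "A global Łojasiewicz inequality for algebraic varieties," *Trans. Amer. Math. Soc.*, vol. 329, 1992.

[17] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] F. Blanchini and S. Miani, "Stabilization of LPV systems: state feedback, state estimation, and duality," *SIAM J. Control Optim.*, vol. 42, 2003.

[19] R. Goebel, A. R. Teel, T. Hu and Z. Lin, "Conjugate convex Lyapunov functions for dual linear differential inclusions," *IEEE Trans. Autom. Control*, vol. 51, 2006.
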